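# Sum-Vector Retrieval over Shards: How Much Does Merging Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector Retrieval with Similarity and Diversity (VRSD) selects $k$ documents whose sum points as closely as possible toward a query. It is run on a short list of the most similar documents. Such lists can be computed on separate shards and merged, but they may omit every good solution. We determine how far this first stage can be improved by any mergeable summary, under a worst-case partition and merge order.

Fix $k\ge2$, and consider $N$ unit vectors within a fixed acute angle $\varphi$ of the query. The dimension is polylogarithmic and at least a sufficiently large multiple of $\log N$. Measure a solution at angle $\theta$ from the query by the error $\tan\theta/\tan\varphi$. If the optimal error is at most $\cos\omega<1$, the relevant thresholds are $\Gamma_0=\cos\omega$ and

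$$
\Gamma_h=\Big(\tfrac1k+\max_{0\le\alpha\le\omega}\cos^{2h}\big(\tfrac{\omega-\alpha}{h}\big)\big(\cos^2\alpha-\tfrac1k\big)\Big)^{1/2}.
$$

For every fixed target error strictly between $\Gamma_{h-1}$ and $\Gamma_h$, the optimal summary has $N^{1/h}$ bits, up to polylogarithmic factors. The lower bound is unconditional and allows randomization. The matching algorithm is deterministic. In particular, summaries of size $N^{o(1)}$ guarantee no constant improvement over an arbitrary selection, even when some $k$ documents align perfectly with the query.

## 1 Introduction

Retrieval-augmented generation needs documents that are relevant without repeating one another. Gao, Deng and Zhang [1] express both requirements through the cosine similarity between the query and the sum of the retrieved vectors. They prove that the decision version of this problem, VRSD, is NP-complete, and they give a greedy heuristic. Lu and Sidiropoulos [2] later studied a related quadratic objective on much larger candidate pools.

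Both works optimize over vectors available in one place. In [1], these are the $n\ll N$ documents most similar to the query. This rule suits a distributed database, since the top $n$ documents of a union can be recovered from the top $n$ of its parts. It is a *mergeable summary* in the sense of [3].

The sum-vector objective makes the usefulness of a document depend on documents in other shards. A better summary might keep diverse candidates, cluster centres or random projections. Constant-factor composable coresets are known for metric diversity objectives [4, 5], but they do not bound the angle in VRSD or give the optimal loss under repeated merging. We determine that loss exactly. Appendix B discusses earlier work and the techniques we borrow.

For unit vectors within a fixed acute angle of the query, our contributions are the following.

- **An unconditional lower bound.** In dimension at least a large multiple of $\log N$, any fixed error below $\Gamma_h$ requires messages of $\Omega((N/k)^{1/h}/(h^2k))$ bits when the data pass through $h$ layers of machines. The same bound applies to mergeable summaries.
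- **A matching algorithm.** For fixed $h$ and $\varepsilon$, error $\Gamma_h+\varepsilon$ is attainable with $O(k)$ documents per message on $h$ layers. Under arbitrary merges it is attainable with $O(k(N/k)^{1/(h+1)})$ documents.
- **A sharp factor for pairwise diversity.** In the same models, the optimal factor for maximizing average pairwise cosine distance is $1+hk/(k-1)$, when an arbitrarily small additive error is allowed.

## 2 Theoretical analysis of candidate selection

### 2.1 Limitations of Selection by Similarity

Fix $k\ge2$ and $\varphi\in(0,\pi/2)$. The query $q$ and the documents $d_i$ are unit vectors in $\mathbb R^D$, and every document passes the relevance threshold $\langle d_i,q\rangle\ge\cos\varphi$. Put

$$
y_i=\frac{d_i-\langle d_i,q\rangle q}{\sin\varphi},\qquad r_i=\frac{\langle d_i,q\rangle}{\cos\varphi}.
$$

Then $\|y_i\|\le1$ and $r_i\ge1$. The *error* of a set $S$ of $k$ documents is

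$$
\operatorname{err}(S)=\frac{\tan\angle(\sum_{i\in S}d_i,\,q)}{\tan\varphi}=\frac{\|\sum_{i\in S}y_i\|}{\sum_{i\in S}r_i}\in[0,1].
$$

The VRSD objective equals $(1+\operatorname{err}(S)^2\tan^2\varphi)^{-1/2}$. Error $0$ is the perfect alignment asked for in the decision problem of [1]. Write $\mathrm{OPT}$ for the minimum error.

Selection by similarity can lose everything. Place $k$ documents symmetrically around $q$ at angle $\varphi$, and add $n$ nearly identical documents at a slightly smaller angle. Then $\mathrm{OPT}=0$, but every selection from the top $n$ has error close to $1$.

### 2.2 Projection Chains for Retrieval

Suppose a shard holds many vectors $x+z$, where the residuals $z$ are random and orthogonal to $x$. A short summary can preserve the centre $x$. It cannot preserve the particular residual that would cancel a document held elsewhere. In effect, the useful vector is replaced by its projection onto a line. The next machine may face the same difficulty with many centres, which causes another projection.

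All projections of $y$ onto lines through the origin lie in the ball

$$
\mathcal B(y)=\{x:\langle y-x,x\rangle\ge0\},
$$

which has centre $y/2$ and radius $\|y\|/2$. For $\psi=\cos\omega$ with $\omega\in[0,\pi/2]$, define

$$
F_h(\psi)=\max_{0\le\alpha\le\omega}\cos^{2h}\Big(\frac{\omega-\alpha}{h}\Big)\Big(\cos^2\alpha-\frac1k\Big),\qquad
\Gamma_h(\psi)=\sqrt{\frac1k+F_h(\psi)}. \tag{1}
$$

Set $\Gamma_0(\psi)=\psi$. The first proposition bounds the effect of $h$ successive projections.

**Proposition 1.** *Let $P$ be an orthogonal projection in a Euclidean space. Suppose that $\|X_0\|\le1$, $\|PX_0\|\le\psi$, and $X_\ell\in\mathcal B(X_{\ell-1})$ for $1\le\ell\le h$. Then*

$$
\|PX_h\|^2-\|X_h\|^2/k\le F_h(\psi).
$$

The idea is that a turn through an angle $\beta$ multiplies the length by at most $\cos\beta$, so the extremal chain turns in equal steps. We also need some properties of the thresholds.

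**Proposition 2.** *Let $h\ge1$.*

1. *If $\psi<1$, then $F_h(\psi)>0$ and every maximizer in (1) has $\alpha<\omega$. Moreover, $\Gamma_{h-1}(\psi)<\Gamma_h(\psi)$ and $1-\Gamma_h(\psi)^2\le\omega^2/h$.*
2. *If $\psi\le\psi'\le1$, then $\Gamma_h(\psi')\le\Gamma_h(\psi)+\psi'-\psi$.*
3. $\displaystyle\sup_{0\le\psi<1}\frac{1-\psi^2}{1-\Gamma_h(\psi)^2}=1+\frac{hk}{k-1}$.

Both propositions are proved in Appendix C.

## 3 Vector retrieval with mergeable summaries

### 3.1 Problem Definition and Complexity

A corpus has between $k$ and $N$ documents, with distinct identifiers in $\{1,\dots,N\}$. All parties know the query and the parameters. They may share random bits and use unlimited computation.

**Definition 1 (Mergeable summary).** A scheme of size $s$ has three operations. The first encodes one document in $s$ bits. The second combines summaries of two disjoint sets into an $s$-bit summary of their union. The third decodes a summary into $k$ distinct identifiers. The order of the merges is arbitrary.

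**Definition 2 (Protocol with $h$ layers).** The documents are the leaves of a tree, all at distance $h+1$ from its root, the *coordinator*. The remaining nodes are *machines*. Machines of height one read their documents exactly. Every machine sends one $s$-bit message to its parent, and the coordinator outputs $k$ distinct identifiers.

In either model, a method is *$(\psi,\gamma)$-accurate* if the following holds for every corpus with $\mathrm{OPT}\le\psi$ and every merge order or tree: with probability at least $2/3$, the output has error at most $\gamma$.

One layer captures composable coresets. A mergeable summary gives a protocol with the same $s$ for every $h$, because each machine can merge what it receives.

We now construct hard corpora. Fix $\psi=\cos\omega<1$ and a maximizer $\alpha$ in (1). Put

$$
\beta=\frac{\omega-\alpha}{h},\qquad c=\cos\beta,\qquad M=\lfloor(N/k)^{1/h}\rfloor .
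$$

Proposition 2 gives $0<c<1$. Every document will have the form $q\cos\varphi+y\sin\varphi$ for a unit vector $y\in q^\perp$. Thus $r=1$, and we work entirely in $q^\perp$.

**The planted chains.** Choose a unit vector $v$. In a plane orthogonal to $v$, choose $k$ equally spaced unit vectors $g_1,\dots,g_k$, so that $\sum_i g_i=0$. For $0\le\ell\le h$, let

$$
x_{i,\ell}=c^\ell\big(v\cos(\omega-\ell\beta)+g_i\sin(\omega-\ell\beta)\big).
$$

The difference $x_{i,\ell-1}-x_{i,\ell}$ is orthogonal to $x_{i,\ell}$ and has length $c^{\ell-1}\sin\beta$. Also,

$$
\frac1k\sum_i x_{i,0}=\psi v,\qquad \|x_{i,h}\|=c^h,\qquad \langle x_{i,h},v\rangle=c^h\cos\alpha. \tag{2}
$$

**The trees.** Below the coordinator, place $k$ complete $M$-ary trees of height $h$. Each node of height $\ell$ receives a *centre* of norm $c^\ell$. The centres of the leaves are the vectors $y$, and their positions are their identifiers.

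The *ordinary rule* generates a child of a height-$\ell$ node with centre $x$. It gives the child the centre $x+z$, where $z$ is drawn afresh and uniformly from the sphere of radius $c^{\ell-1}\sin\beta$ in $q^\perp\cap x^\perp$.

Let $G$ be a uniformly random orthogonal transformation of $q^\perp$. Independently, mark one uniformly random root-to-leaf path in each tree, and let $J$ denote these paths. For $0\le\ell\le h$, define the distribution $\mathcal H_\ell$ as follows.

- For each $j\ge\ell$, the marked node of height $j$ in tree $i$ has centre $Gx_{i,j}$.
- Every other node is generated by the ordinary rule.

By (2), every corpus from $\mathcal H_0$ has $\mathrm{OPT}\le\psi$. Under $\mathcal H_h$, the corpus is independent of $J$.

Under $\mathcal H_0$, call a document *ordinary* if it lies outside the subtrees rooted at the marked nodes of height $h-1$. Under $\mathcal H_h$, call every document ordinary.

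**Lemma 1.** *Let $0<\eta<1$ and $D\ge2+4h\eta^{-2}\ln(5N^2)$. Under either $\mathcal H_0$ or $\mathcal H_h$, with probability at least $9/10$, every set $S$ of $k$ ordinary documents satisfies $\operatorname{err}(S)^2\ge\Gamma_h(\psi)^2-\eta$.*

*Proof.* Condition on $G$ and $J$. Take two different ordinary documents $y,y'$, in trees $i,i'$. We bound the probability that the following inequality fails:

$$
\langle y,y'\rangle\ge\langle x_{i,h},x_{i',h}\rangle-\eta. \tag{3}
$$

If $i\ne i'$, start from the two root centres. If $i=i'$, start from two copies of the centre of the lowest common ancestor, whose squared norm is at least $c^{2h}$. In both cases the initial inner product is at least $\langle x_{i,h},x_{i',h}\rangle$.

Reveal, one at a time, the at most $2h$ increments leading to $y$ and $y'$. Each changes the inner product by $\langle z,b\rangle$, where $b$ is already determined and $\|b\|\le1$. Conditionally, $z$ is uniform on a sphere of radius at most one in a space of dimension $D-2$. The even moments of $\langle z,b\rangle$ are at most those of a Gaussian with variance $1/(D-2)$, and its odd moments vanish. Hence

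$$
\mathbb E\,e^{t\langle z,b\rangle}\le e^{t^2/(2(D-2))}.
$$

The exponential Markov inequality shows that (3) fails with probability at most $\exp(-\eta^2(D-2)/(4h))\le1/(5N^2)$. By a union bound, (3) holds for all pairs with probability at least $9/10$.

On this event, let the members of $S$ belong to trees $i_1,\dots,i_k$, with repetitions allowed. By (2) and (3),

$$
\begin{aligned}
\Big\|\sum_{y\in S}y\Big\|^2
&\ge k+\Big\|\sum_a x_{i_a,h}\Big\|^2-kc^{2h}-k^2\eta\\
&\ge k+k^2c^{2h}\Big(\cos^2\alpha-\frac1k\Big)-k^2\eta
=k^2\big(\Gamma_h(\psi)^2-\eta\big).\qquad\square
\end{aligned}
$$

**Lemma 2.** *For a deterministic protocol with $s$-bit messages, the laws of $(G,J,\text{output})$ under $\mathcal H_0$ and $\mathcal H_h$ have total variation distance at most $h\sqrt{ks/(2M)}$.*

*Proof.* We compare $\mathcal H_{\ell-1}$ with $\mathcal H_\ell$. Let $\sigma_i$ be the message of the marked machine of height $\ell$ in tree $i$.

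1. *It suffices to compare these messages.* Given $(G,J)$, the subtrees of these $k$ machines are independent of one another and of the rest of the corpus. The rest has the same conditional law in both distributions. The output therefore has the same law given $(G,J,\sigma_1,\dots,\sigma_k)$.

2. *Each message changes little.* Fix $i$. Let $a$ be the position of the marked machine, and let $X=Gx_{i,\ell}$ be its centre. Let $j$ be the index of its marked child, and put $X'=Gx_{i,\ell-1}$.

   Consider the experiment that generates the whole subtree at $a$ from $X$ by the ordinary rule. Write $Z_1,\dots,Z_M$ for the child centres and $\sigma$ for the message. Let $Q_{a,X}$ be the law of $\sigma$, and let $Q_{a,X}^{j,X'}$ be its law conditional on $Z_j=X'$. Given $(G,J)$, these are the laws of $\sigma_i$ under $\mathcal H_\ell$ and $\mathcal H_{\ell-1}$, respectively.

   Given only $(a,X)$, the index $j$ is uniform and independent of $X'$. By rotation invariance, $X'$ is distributed as an ordinary child centre. Therefore
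   $$
   \mathbb E\,\mathrm{KL}\big(Q_{a,X}^{j,X'}\,\|\,Q_{a,X}\big)
   =\frac1M\sum_{t=1}^M I(\sigma;Z_t\mid a,X)
   \le\frac{I(\sigma;Z_1,\dots,Z_M\mid a,X)}M
   \le\frac{s\ln2}M.
   $$
   The first inequality uses the conditional independence of the $Z_t$.

3. *The changes add up.* The messages are independent given $(G,J)$, and $(G,J)$ has the same law in both distributions. The divergence between the two laws of $(G,J,\sigma_1,\dots,\sigma_k)$ is thus at most $ks/M$. Pinsker's inequality bounds their total variation distance by $\sqrt{ks/(2M)}$.

Summing over $\ell=1,\dots,h$ proves the lemma. $\square$

**Theorem 1.** *Let $h\ge1$, $\psi<1$ and $0\le\gamma<\Gamma_h(\psi)$. Put $\eta=(\Gamma_h(\psi)^2-\gamma^2)/2$, and suppose $D\ge2+4h\eta^{-2}\ln(5N^2)$. Every $(\psi,\gamma)$-accurate protocol with $h$ layers and messages of $s\ge1$ bits satisfies*

$$
s>\frac{\lfloor(N/k)^{1/h}\rfloor}{50h^2k}.
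$$

*The same bound holds for mergeable summaries. It also holds for distinguishing $\mathrm{OPT}\le\psi$ from $\mathrm{OPT}>\gamma$ with probability $2/3$.*

*Proof.* Suppose $1\le s\le M/(50h^2k)$. Then the distance in Lemma 2 is at most $1/10$, and $k/M\le1/50$.

Fix the random bits of the protocol. Under $\mathcal H_h$, the output is independent of $J$. It therefore meets a marked subtree of height $h-1$ with probability at most $k/M$. Under $\mathcal H_0$, this probability is at most $1/50+1/10$.

If the output avoids those subtrees and the event of Lemma 1 holds, its error exceeds $\gamma$. The success probability under $\mathcal H_0$ is thus at most $1/50+1/10+1/10<2/3$. Averaging over the random bits contradicts accuracy.

A decision protocol would accept with probability at least $2/3$ under $\mathcal H_0$. By Lemma 1, it would accept with probability at most $1/3+1/10$ under $\mathcal H_h$. The difference exceeds $1/10$, contradicting Lemma 2. $\square$

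### 3.2 Infeasibility of Small Summaries

A mergeable summary is subject to Theorem 1 for every $h$, and $\Gamma_h(0)\to1$ by Proposition 2.

**Corollary 1.** *Fix $k$ and $\gamma<1$. There are constants $a,C>0$ such that, in dimension $D\ge C\log N$, every $(0,\gamma)$-accurate mergeable summary needs $\Omega(N^a)$ bits.*

The failure in Section 2.1 is therefore shared by all mergeable summaries of subpolynomial size, whatever they store and whichever solver follows them.

### 3.3 Matching algorithm for candidate selection

The algorithm makes sure that each compression does essentially no more harm than one projection. Fix $h\ge1$ and $\varepsilon\in(0,1)$, and set

$$
\delta=\frac{\varepsilon^2}{8h},\qquad K=\lceil4k/\varepsilon\rceil,\qquad T=\lceil4/\delta^4\rceil+2.
$$

Order the corpus by decreasing $r_i$, breaking ties by identifier.

A *bundle* $A$ is a probability distribution on documents. Its *mean* is $\mu(A)=\mathbb E_{i\sim A}y_i$. Its *floor* is the smallest $r_i$ in its support.

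A summary consists of lists $L_0,\dots,L_h$ of bundles, and the index of a list is its *level*. Each document starts as a point mass in $L_0$. Algorithm 1 compresses one level $\ell<h$. It uses block size $b_0=K$ at level zero and $b_\ell=1$ at the other levels.

```
Algorithm 1: Reduce(ℓ)
 1  Sort L_ℓ by decreasing floor (at level 0, use the corpus order).
 2  W = none; Pending = {}
 3  for A in L_ℓ:
 4      if W ≠ none and <μ(A) − μ(W), μ(W)> ≥ −δ²:
 5          delete A from L_ℓ            // W is the substitute of A
 6      else:
 7          add A to Pending             // A also remains in L_ℓ
 8          if |Pending| = b_ℓ:
 9              U = uniform mixture of the bundles in Pending
10              W = U if W = none, otherwise (1 − δ²/4)W + (δ²/4)U
11              append W to L_(ℓ+1); Pending = {}
```

**Lemma 3.** *A call to Reduce$(\ell)$ creates at most $T$ bundles and leaves at most $b_\ell T$ bundles in $L_\ell$. A substitute has floor at least that of the bundle it replaces. Every bundle of positive level gives each document probability at most $1/K$.*

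*Proof.* At every update after the first, all pending bundles have failed the test against the current $W$. Writing $w=\mu(W)$ and $u=\mu(U)$, we have $\langle u-w,w\rangle<-\delta^2$ and $\|u-w\|\le2$. Hence

$$
\Big\|w+\frac{\delta^2}4(u-w)\Big\|^2\le\|w\|^2-\frac{\delta^4}4.
$$

There are thus at most $1+4/\delta^4$ updates. Each accounts for $b_\ell$ retained bundles, and fewer than $b_\ell$ remain pending at the end.

A substitute mixes bundles that come earlier in the sorted list, which gives the claim about floors. At level zero, $U$ is uniform on $K$ different documents. Taking mixtures preserves the bound $1/K$. $\square$

**Lemma 4.** *Suppose that a summary of the whole corpus is obtained by concatenating lists level by level and calling Reduce, in any order. If $\mathrm{OPT}\le\psi$, its supports contain $k$ different documents with error at most $\Gamma_h(\psi)+\varepsilon$.*

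*Proof.* Label an optimal set $1,\dots,k$, and let $\bar r\ge1$ be its mean value of $r_i$.

1. *Follow the substitutes.* Start from document $i$ and follow substitutes until reaching a bundle in the final summary. Each step raises the level, so there are at most $h$ steps. Repeating the last bundle if necessary gives a sequence $A_{i,0},\dots,A_{i,h}$. In $(\mathbb R^D)^k$, put
   $$
   X_\ell=k^{-1/2}\big(\mu(A_{1,\ell}),\dots,\mu(A_{k,\ell})\big).
   $$
   Line 4 gives $\langle X_{\ell-1}-X_\ell,X_\ell\rangle\ge-\delta^2$. Equivalently, $\|X_\ell-X_{\ell-1}/2\|^2\le\|X_{\ell-1}\|^2/4+\delta^2$. So $X_\ell$ is within distance $\delta$ of $\mathcal B(X_{\ell-1})$.

   The Hausdorff distance between $\mathcal B(X)$ and $\mathcal B(X')$ is at most $\|X-X'\|$. By induction, there are vectors $X'_0=X_0$ and $X'_\ell\in\mathcal B(X'_{\ell-1})$ with $\|X'_\ell-X_\ell\|\le\ell\delta$. All these vectors have norm at most one.

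2. *Apply Proposition 1.* Let $P$ project onto the diagonal $\{(x,\dots,x)\}$, and write $\Phi(X)=\|PX\|^2-\|X\|^2/k$. We have $\|PX_0\|/\bar r=\mathrm{OPT}\le\psi$. Proposition 1, applied to the chain $X'_\ell/\bar r$, gives $\Phi(X'_h)\le\bar r^2F_h(\psi)$. The quadratic form $\Phi$ has operator norm at most one, so
   $$
   \Phi(X_h)\le\bar r^2F_h(\psi)+2h\delta.
   $$

3. *Sample documents.* Draw $\xi_i\sim A_{i,h}$ independently. Lemma 3 gives $r_{\xi_i}\ge r_i$. Since
   $$
   \Phi(X_h)=k^{-2}\sum_{i\ne j}\langle\mu(A_{i,h}),\mu(A_{j,h})\rangle,
   $$
   we obtain
   $$
   \mathbb E\Big\|\frac1k\sum_i y_{\xi_i}\Big\|\le\sqrt{\Phi(X_h)+\frac1k}\le\bar r\,\Gamma_h(\psi)+\frac\varepsilon2. \tag{4}
   $$

4. *Remove repetitions.* Say that $i$ *clashes* if $A_{i,h}$ has positive level and $\xi_i=\xi_j$ for some $j\ne i$. This has probability at most $k/K$. The samples at the nonclashing indices are all different. Replace the clashing samples by different documents, chosen among the first $k$ in the corpus order and not used at a nonclashing index. There are enough such documents.

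   The first $K$ documents in the corpus order are never deleted, because a deletion at level zero requires $K$ earlier documents. Hence the replacements are stored. If $i$ clashes, then document $i$ was deleted, so its replacement has relevance at least $r_i$.

The resulting set has total relevance at least $k\bar r$. Replacement increases the left side of (4) by at most $2k/K\le\varepsilon/2$. The expected error is therefore at most $\Gamma_h(\psi)+\varepsilon$, and some outcome satisfies this bound. $\square$

The decoder returns the best $k$-subset of the stored documents. It does not need to know $\psi$.

### 3.4 Space complexity analysis

A *record* holds an identifier and the pair $(y_i,r_i)$. We represent a bundle recursively by the ordered list of bundles that it mixes, which also determines its weights. A bundle of level $\ell\ge1$ then uses at most $KT^\ell$ records.

**Theorem 2.** *Fix $h\ge1$, $\varepsilon>0$ and $\varphi$. In every dimension, error at most $\Gamma_h(\psi)+\varepsilon$ on all corpora with $\mathrm{OPT}\le\psi$ is achieved by each of the following:*

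1. *a deterministic protocol with $h$ layers and $O(k)$ records per message;*
2. *a deterministic mergeable summary with $O(k(N/k)^{1/(h+1)})$ records.*

*Each record needs $O(D\log D+\log N)$ bits.*

*Proof.* For the first claim, a machine of height $j$ concatenates its inputs and calls Reduce$(j-1),\dots,$ Reduce$(0)$, in that order. It produces no level above $j$, and level $\ell$ ends with at most $(b_\ell+1)T$ bundles. This uses $O(k)$ records.

For the second claim, let $B=\lceil(N/k)^{1/(h+1)}\rceil$. To merge, concatenate the lists. Then, for $\ell=0,\dots,h-1$, call Reduce$(\ell)$ if $|L_\ell|>b_\ell T(B+1)$. Afterward, each of these levels has at most $b_\ell T(B+1)$ bundles.

It remains to bound level $h$. Each call deletes at least $b_\ell TB$ bundles and creates at most $T$. If $n_\ell$ counts all bundles ever created at level $\ell$, then $n_0\le N$ and $n_{\ell+1}\le n_\ell/(b_\ell B)$. Hence $n_h\le N/(KB^h)\le B$, and every summary has $O(kB)$ records.

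In both cases Lemma 4 gives the error bound for exact records. To obtain finite records, round each coordinate of $y_i$ toward zero to a multiple of $\varepsilon/\sqrt D$, and round $r_i$ down to $1+\varepsilon\mathbb Z$. This preserves $\|y_i\|\le1$ and $r_i\ge1$, which are the only properties used above. It changes the error of every set by at most $2\varepsilon$. By Proposition 2(2), the true error of the output is at most $\Gamma_h(\psi)+5\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

**Theorem 3.** *Fix $k\ge2$, $\varphi$, $\psi<1$, $h\ge1$ and $\gamma$ with $\Gamma_{h-1}(\psi)<\gamma<\Gamma_h(\psi)$. There is a constant $C$ such that, for $D\ge C\log N$, the minimum size in bits of a $(\psi,\gamma)$-accurate mergeable summary is*

$$
\Omega(N^{1/h})\qquad\text{and}\qquad O(N^{1/h}D\log D).
$$

*Proof.* The lower bound is Theorem 1. For $h\ge2$, apply Theorem 2 with $h-1$ in place of $h$. For $h=1$, store every document, rounded finely enough. $\square$

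## 4 Evaluation of the thresholds

Gao, Deng and Zhang evaluate retrieved sets by sum-vector similarity and by pairwise diversity. Our bounds give sharp statements for both metrics.

### 4.1 Similarity

Formula (1) has simple special cases:

$$
\Gamma_1(0)=\frac{k+1}{2k},\qquad
\lim_{k\to\infty}\Gamma_h(\cos\omega)=\cos^{h+1}\Big(\frac{\omega}{h+1}\Big).
$$

The first follows by maximizing $(1-t)(t-1/k)$ over $t=\cos^2\alpha$. The second follows from the concavity of $\ln\cos$.

**Table 1.** Limiting error $\Gamma_h(0)$ when a perfectly aligned set exists.

| $h$ | Summary size, up to polylogarithmic factors | $k=2$ | $k=6$ | $k=18$ | $k\to\infty$ |
|---|---|---|---|---|---|
| 1 | $N^{1/2}$ | 0.750 | 0.583 | 0.528 | 0.500 |
| 2 | $N^{1/3}$ | 0.821 | 0.706 | 0.668 | 0.650 |
| 3 | $N^{1/4}$ | 0.861 | 0.772 | 0.743 | 0.729 |

For example, take $k=6$, relevance threshold $1/2$ and optimal cosine similarity $1$. The three rows correspond to guaranteed similarities of about $0.703$, $0.633$ and $0.599$. Increasing the summary size from $N^{0.51}$ to $N^{0.99}$ does not improve the limiting guarantee.

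Merging is also harder than reading the corpus once. When all relevances are equal, arrival order can serve as the corpus order. A single call to Reduce$(0)$ is then a one-pass streaming algorithm with $O(k)$ records and error $\Gamma_1(\psi)+\varepsilon$. The hard corpora have equal relevances, so mergeable summaries need polynomial size for any comparable guarantee on the same class.

### 4.2 Diversity

For unit vectors $y_i$, let $\Delta(S)$ be the average of $1-\langle y_i,y_j\rangle$ over pairs in $S$. This is one minus the pairwise score used in [1]. Let $\Delta^*$ be its maximum over $k$-sets, and put $\lambda_h=1+hk/(k-1)$.

**Corollary 2.** *Fix $k\ge2$ and $h\ge1$. For every fixed $\varepsilon>0$, both methods of Theorem 2 can achieve $\Delta(S)\ge\Delta^*/\lambda_h-\varepsilon$.*

*Conversely, for every $1\le\lambda<\lambda_h$ there are $\varepsilon,C>0$ with the following property. In dimension $D\ge C\log N$, achieving $\Delta(S)\ge\Delta^*/\lambda-\varepsilon$ with probability $2/3$ requires $\Omega(N^{1/h})$ bits, with either $h$ layers or a mergeable summary.*

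*Proof.* Add a coordinate for $q$, and regard $y_i$ as the document $q\cos\varphi+y_i\sin\varphi$. Expanding the square gives

$$
\Delta(S)=\frac{k}{k-1}\big(1-\operatorname{err}(S)^2\big).
$$

The upper bound follows from Theorem 2 and Proposition 2(3), after rescaling $\varepsilon$.

For the lower bound, Proposition 2(3) supplies $\psi<1$ with $(1-\psi^2)/\lambda>1-\Gamma_h(\psi)^2$. For small enough $\varepsilon$, the proposed guarantee gives a fixed error below $\Gamma_h(\psi)$ on the corpora of $\mathcal H_0$. The proof of Theorem 1 then applies. $\square$

## 5 Conclusion

The candidate stage of VRSD has a limit that is independent of NP-hardness. In high dimension, with a worst-case partition, each layer of merging can cost one orthogonal projection, and a deterministic algorithm loses essentially no more. For every fixed $k$, this determines the exponent of the optimal summary size at every target error between the optimum and $1$, apart from the thresholds themselves.

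## References

1. H. Gao, D. Deng, Y. Zhang. Vector retrieval with similarity and diversity: How hard is it? arXiv:2407.04573.
2. Q. Lu, N. D. Sidiropoulos. Principled and scalable diversity-aware retrieval via cardinality-constrained binary quadratic programming. arXiv:2604.02554.
3. P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, K. Yi. Mergeable summaries. *ACM TODS*, 2013.
4. P. Indyk, S. Mahabadi, M. Mahdian, V. Mirrokni. Composable core-sets for diversity and coverage maximization. *PODS*, 2014.
5. S. Aghamolaei, M. Farhadi, H. Zarrabi-Zadeh. Diversity maximization via composable coresets. *CCCG*, 2015.
6. M. Ceccarello, A. Pietracaprina, G. Pucci, E. Upfal. MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. *PVLDB*, 2017.
7. P. K. Agarwal, R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 2015.
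8. M. M. Halldórsson, N. Matsakis, P. Veselý. Streaming diameter of high-dimensional points. arXiv:2505.16720.
9. Minimum enclosing balls in high dimensions: Optimal approximation across models. arXiv:2612.12054.
10. P. Indyk. Better algorithms for high-dimensional proximity problems via asymmetric embeddings. *SODA*, 2003.
11. S. Khanna, A. Padaki, K. Singal, E. Waingarten. A polynomial space lower bound for diameter estimation in dynamic streams. *FOCS*, 2025.
12. J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. *ACM TALG*, 2010.
13. E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM J. Control*, 1966.
14. S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: Theory and practice. *IEEE TKDE*, 2003.
15. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
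16. S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

## APPENDIX

## A Limitations

The lower bound uses an adversarial assignment of documents to shards and one upward sweep of messages. It does not cover random sharding, repeated interaction, or an index built by exchanging data between shards beforehand.

The thresholds are exact for every $k\ge2$, but the space bounds do not match in their dependence on $k$. We do not determine the space needed when the target error equals a threshold. The constants in Theorem 2 are large, and its decoder uses exhaustive search, which is polynomial only for fixed $k$. We report no experiments.

## B Extended Related Work

**Diversity.** The results of [1, 2] concern optimization over an available pool and give no communication bounds. Composable coresets for diversity were introduced in [4] and improved in [5]. Those papers give constant factors for metric objectives after one composition. Factors near one are possible in bounded doubling dimension [6]. Our Corollary 2 concerns cosine distance in high dimension, and its lower bound allows arbitrary messages.

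**Geometric summaries.** The closest geometric work is that of Agarwal and Sharathkumar [7], refined in [8]. It gives factor-$(\sqrt2+\varepsilon)$ streaming summaries for diameter and for enclosing-ball coresets. Optimal enclosing-ball ratios in streaming and related models are studied in [9].

For $k=2$, maximizing $\Delta$ is a Euclidean diameter problem. Indyk [10] obtained a $c$-approximation to diameter in space $N^{O(1/c^2)}$, suppressing dimension factors. Polynomial lower bounds for dynamic streams in general metrics appear in [11]. Separations between streaming and merging for promise problems were first shown for other tasks [12]. To our knowledge, the thresholds (1) and the matching tradeoff of Theorem 3 are new.

**Techniques.** Line 10 of Algorithm 1 is a fixed-step version of Gilbert's iteration [13]. Retaining the successive iterates as certificates for deleted points follows the idea of the blurred ball cover [7]. The levels are a merge-and-reduce scheme, as in [3, 14], and the sampling in Lemma 4 is Maurey's argument.

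Hiding one point among nearly orthogonal points is also used in [7]. The information bound in Lemma 2 is the standard one behind round elimination [15], applied to geometric optimization in [16]. What we add is the rotating planted chain and the product-space analysis that matches it for every $k$.

## C Proofs of the Propositions

### C.1 Proof of Proposition 1

Taking $\alpha=0$ in (1) shows that $F_h(\psi)\ge0$. We may therefore assume that $\|PX_h\|^2-\|X_h\|^2/k>0$. Then every $X_\ell$ is nonzero.

Let $\beta_\ell$ be the angle between $X_{\ell-1}$ and $X_\ell$. Membership in $\mathcal B(X_{\ell-1})$ gives $\beta_\ell<\pi/2$ and $\|X_\ell\|\le\|X_{\ell-1}\|\cos\beta_\ell$.

Let $\omega'$ and $\alpha$ be the angles that $X_0$ and $X_h$ make with the range of $P$. The triangle inequality for angles gives $\sum_\ell\beta_\ell\ge\omega'-\alpha$. Define

$$
g(t)=\cos^h\Big(\frac{\max\{t-\alpha,0\}}h\Big).
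$$

By concavity of $\ln\cos$, we have $\|X_h\|\le\|X_0\|\,g(\omega')$. We claim that $\|X_h\|\le g(\omega)$.

(1) If $\omega'\ge\omega$, this follows because $g$ is nonincreasing and $\|X_0\|\le1$.

(2) If $\omega'<\omega$, then $0<\|X_0\|\le\cos\omega/\cos\omega'$, and in particular $\omega<\pi/2$. The logarithmic derivative of $g(t)/\cos t$ is

$$
\tan t-\tan\big(\max\{t-\alpha,0\}/h\big)\ge0.
$$

Hence $\|X_0\|g(\omega')\le g(\omega)$ in this case too.

It follows that

$$
\|PX_h\|^2-\frac{\|X_h\|^2}k=\|X_h\|^2\Big(\cos^2\alpha-\frac1k\Big)\le g(\omega)^2\Big(\cos^2\alpha-\frac1k\Big).
$$

If $\alpha\le\omega$, the right side is one of the values maximized in (1). Otherwise it is at most $\cos^2\omega-1/k$, which is the value in (1) at the endpoint $\omega$. $\square$

### C.2 Proof of Proposition 2

Let $f(\alpha)$ be the expression maximized in (1), and put $\kappa=1-1/k$.

**Part 1.** We have $f(\alpha)>0$ for small positive $\alpha$. If $\omega=\pi/2$, then $f(\omega)<0$. If $0<\omega<\pi/2$, then $f'(\omega)=-\sin2\omega<0$. Thus $\omega$ is never a maximizer, and in particular $\Gamma_1(\psi)>\psi$.

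For $0<x\le\pi/2$, strict concavity of $\ln\cos$ shows that $\cos^h(x/h)$ increases strictly with $h$. This gives the remaining strict inequalities. Taking $\alpha=0$ gives

$$
1-\Gamma_h(\psi)^2\le1-\cos^{2h}(\omega/h)\le h\sin^2(\omega/h)\le\omega^2/h.
$$

**Part 2.** Write $\psi'=\cos\omega'$, and let $\alpha\le\omega'$ be a maximizer for $\psi'$. It is also feasible for $\psi$, and $0<\cos^2\alpha-1/k\le1$. Therefore

$$
\sqrt{F_h(\psi')}-\sqrt{F_h(\psi)}
\le\cos^h\Big(\frac{\omega'-\alpha}h\Big)-\cos^h\Big(\frac{\omega-\alpha}h\Big)
\le\int_{\omega'}^{\omega}\sin t\,dt=\psi'-\psi.
$$

The claim follows because $x\mapsto\sqrt{1/k+x^2}$ is increasing and $1$-Lipschitz for $x\ge0$.

**Part 3.** Put $\beta=(\omega-\alpha)/h$ and $u=\cos^{2h}\beta$. Rearranging (1) gives

$$
1-\Gamma_h(\psi)^2=\min_{0\le\alpha\le\omega}\big[u\sin^2\alpha+\kappa(1-u)\big]. \tag{5}
$$

Apply $\sin(t+\beta)\le\cos\beta\sin t+\sin\beta$ a total of $h$ times, and then use Cauchy–Schwarz:

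$$
\sin\omega\le\sqrt u\sin\alpha+\sin\beta\sum_{j=0}^{h-1}\cos^j\beta\le\sqrt u\sin\alpha+\sqrt{h(1-u)}.
$$

A second application of Cauchy–Schwarz gives

$$
1-\psi^2\le(1+h/\kappa)\big[u\sin^2\alpha+\kappa(1-u)\big].
$$

By (5), the supremum is at most $1+h/\kappa$.

For the reverse inequality, choose $\alpha=\omega\kappa/(\kappa+h)$ in (5). Then

$$
1-\Gamma_h(\psi)^2\le\alpha^2+\frac{\kappa(\omega-\alpha)^2}h=\frac{\omega^2}{1+h/\kappa}.
$$

Since $1-\psi^2=\sin^2\omega$, letting $\omega\to0$ shows that the supremum equals $1+h/\kappa=1+hk/(k-1)$. $\square$
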